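# On the Least Order of Singularity-Free Regressors for Linear Systems with Polynomial Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent adaptive observers of physical states take their parameters from scalar regressions whose regressors are high powers of a determinant. We ask how much of this growth is necessary. A regressor has order $\nu$ if it behaves as $\varepsilon^{2\nu}$ when the measured signals are multiplied by a small $\varepsilon$. Consider a noise-free SISO system with a known exosystem and a generically coprime transfer function with $m$ unknown coefficients. For a parameter that is a rational function of degree $k$ of these coefficients, smooth heterogeneous mappings give order at least $mk$. We show that: (*i*) order $\lceil k/2\rceil+(m-1)\lceil k/2r\rceil$ is attained if finite excitation holds with $r-1$ additional input filters, so that $m$ and $k$ enter additively once $r\ge k/2$; (*ii*) no smooth regression does better if the coefficients obey no polynomial relation of low degree, and none ever has order below $\lceil k/2\rceil$; (*iii*) if the coefficient vectors are dense in $\mathbb R^m$, a bound of the same form limits the speed of every smooth estimator that never increases the parameter error; (*iv*) under observability and rational identifiability, the new regressions give an exponentially convergent observer of the state and disturbance for almost all parameter values.

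## I. Introduction

An adaptive observer in physical coordinates needs nonlinear functions of the transfer function coefficients, such as the entries of a similarity matrix. This study concerns the price of estimating them without singular operations.

Kreisselmeier [1] separated state reconstruction from parameter adaptation. Dynamic regressor extension and mixing (DREM) [2] turns a regression for $\eta\in\mathbb R^m$ into scalar equations $\mathcal Y=\Delta\eta$, where $\Delta$ is a determinant, and makes each parameter error monotone. Nonlinear parameterizations were treated in [3] under a monotonicity condition. Glushchenko and Lastochkin [4], [5] used heterogeneous mappings instead, which convert $\Delta$ and $\mathcal Y$ into $\Delta^\ell f(\eta)$ for a polynomial $f$. In [6] they obtained in this way an algebraic observer of the physical state and the disturbance.

The adaptive gains in the simulations of [6] range from $10^{-23}$ to $5\cdot10^{-82}$. A constant factor in a regressor is harmless, since the gain absorbs it. A high power of the signal amplitude cannot be absorbed in this way. Dependence on amplitude has been addressed by normalization [7], but to our knowledge two questions have not been asked:

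**Q1)** What is the least power of the amplitude that a singularity-free scalar regressor must contain?

**Q2)** Can an estimator of another kind avoid such powers and still never increase the parameter error?

The answers obtained here have the following features:

**F1)** Every polynomial in $\eta$ of degree at most $2r$ is obtained multiplied by the *first* power of one determinant. It is a linear combination of minors of the Gram matrix of a model whose order is deliberately too high.

**F2)** If the coefficients obey no relation of low degree, the resulting trade-off between order and excitation is optimal among all smooth regressions.

**F3)** If the coefficient vectors are dense, a lower bound holds for all smooth estimators that do not increase the error. In particular, the order of the DREM determinant is unavoidable for them.

**F4)** Filter transients and the disturbance are accounted for exactly and do not raise the order.

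Two ingredients of F1 are known. Models of excessive order are described by polynomial multiples of the plant equation; see [8] for a recent use of this in order identification. Minors of banded Toeplitz matrices are Schur polynomials [9], and the spanning argument in Lemma 2 is the classical triangularity of the Jacobi–Trudi formula [10, Ch. I]. The contribution is their use in the mixing step, together with the lower bounds.

Section II states the problem, Section III the results, and Section IV gives examples. The proofs are in the Supplementary Material at the end.

**Notation and Definitions.** We write $p=d/dt$, with derivatives understood as distributions. A *form* is a real homogeneous polynomial. For an index set $I$, $\Sigma I$ is the sum of its elements, and $K_I$ consists of the rows of $K$ indexed by $I$. A horizon $T>0$ is fixed.

**Definition 1.** *A continuous vector signal $\varphi$ is finitely exciting ($\varphi\in\mathrm{FE}$) if $\int_0^T\varphi\varphi^{\mathrm T}dt$ is positive definite.*

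**Definition 2.** *A functional of $w=(u,y)$ is smooth if it is $C^\infty$ in the Fréchet sense on a ball around zero in $C([0,T];\mathbb R^2)$.*

Definition 2 is our meaning of "singularity-free". It covers the value at time $T$ of any smooth finite-dimensional filter with a fixed initial state, provided its solution for $w=0$ exists on $[0,T]$. Switching at preset times and gains such as $\gamma/(1+\Delta^2)$ are allowed. Division by $\Delta$ and fractional powers of $\Delta$ are not.

## II. Problem Statement

We take the class of systems of [6]:

$$
\begin{aligned}
\dot x&=A(\theta)x+B(\theta)u+D(\theta)\delta, & y&=C^{\mathrm T}(\theta)x,\\
\dot x_\delta&=\mathcal A_\delta x_\delta, & \delta&=h_\delta^{\mathrm T}x_\delta .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $x_\delta\in\mathbb R^{n_\delta}$, and $\mathcal A_\delta,h_\delta$ are known. The mappings $A,B,C,D$ are known polynomials in $\theta$, which lies in a nonempty open set $D_\theta\subseteq\mathbb R^{n_\theta}$. A *trajectory* is a pair of scalar signals $w=(u,y)$ generated by (1) with continuous $u$ and any initial conditions. If $w$ is a trajectory, so is $\varepsilon w$.

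Write

$$
\det(sI-A)=a_*(s)\,a(s^q),\qquad C^{\mathrm T}\mathrm{adj}(sI-A)B=b_*(s)\,b(s^q),\tag{2}
$$

where the integer $q\ge1$ and the nonzero polynomials $a_*,b_*$ are known, $a$ is monic of degree $n_a$, and $\deg b\le n_b$. The remaining $m=n_a+n_b+1$ coefficients of $a$ and $b$ form the vector $\eta(\theta)$. One can always take $a_*=b_*=q=1$ and $m=2n$. Other choices record known structure.

**Assumption 1.** *The polynomials $a$ and $b$ are coprime for almost all $\theta$.*

This assumption is in force throughout. With $\chi$ the minimal polynomial of $\mathcal A_\delta$, every trajectory satisfies

$$
\chi(p)\big[a_*(p)a(p^q)y-b_*(p)b(p^q)u\big]=0.\tag{3}
$$

**Definition 3.** *Let $r\ge1$ be an integer. A trajectory is $r$-exciting if no nonzero pair of polynomials $(\alpha,\beta)$ with $\deg\alpha<n_a$ and $\deg\beta<n_b+r$ satisfies*

$$
\chi(p)\big[a_*(p)\alpha(p^q)y+b_*(p)\beta(p^q)u\big]=0\quad\text{on }(0,T).\tag{4}
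$$

For $r=1$ this says that (3) determines $\eta$, which is the usual finite excitation requirement. Lemma 1 shows that each further unit of $r$ adds one input filter to the regressor.

Let $g(\theta)$ be a nonconstant rational function without poles in $D_\theta$. It may be a physical parameter or an entry of the matrix $T_I(\theta)$ of [6], which maps the observer canonical state to $x$. Its *degree* $k$ is the least integer for which

$$
Q(\eta(\theta))\,g(\theta)=P(\eta(\theta)),\qquad Q(\eta(\theta))\not\equiv0,\tag{5}
$$

with polynomials $P,Q$ of degree at most $k$. If there is no such representation, $k=\infty$. Hypothesis 1 of [6], with polynomial mappings, makes $\theta$ a rational function of $\eta$, so that $k<\infty$ for every $g$.

**Definition 4.** *An $r$-regression for $g$ is a pair of smooth functionals $\mathcal M,\mathcal Y$ such that, for almost all $\theta$ and all trajectories in their domain,*

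$$
\mathcal Y(w)=\mathcal M(w)g(\theta),\qquad \mathcal M(w)\ne0\ \text{ if } w \text{ is } r\text{-exciting}.\tag{6}
$$

*Its order is the infimum of those $\nu\ge0$ for which $\liminf_{\varepsilon\downarrow0}\varepsilon^{-2\nu}|\mathcal M(\varepsilon w)|>0$ for almost all $\theta$ and all $r$-exciting $w$.*

The two properties in (6) correspond to those stated in [6, Lemma 2]. A Gram matrix scales as $\varepsilon^2$, so the order is the exponent of the excitation level.

The goal is to find the least order $\nu_r^*(g)$ of an $r$-regression for $g$.

**Remark 1.** *Smooth heterogeneous mappings give order at least $mk$. Indeed, the Gram determinant $\Delta$ has order $m$. Suppose that $\mathcal T_2(\Delta,\Delta\eta)=\mathcal T_1(\Delta,\Delta\eta)g$ with smooth $\mathcal T_1,\mathcal T_2$. The Taylor coefficients of $\Delta^j$ are polynomials in $\eta$ of degree at most $j$. By the minimality of $k$ in (5), those of $\mathcal T_1$ vanish on $\eta(D_\theta)$ for $j<k$.*

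## III. Main Result

Put

$$
N=m-1+r,\qquad \nu(k,r)=\Big\lceil\frac k2\Big\rceil+(m-1)\Big\lceil\frac{k}{2r}\Big\rceil .\tag{7}
$$

### A. Parametrization by minors

Choose a Hurwitz polynomial $\Lambda$ for which the following filters are strictly proper, and start them from zero:

$$
y_i=\frac{p^{qi}a_*(p)}{\Lambda(p)}y\quad(0\le i<n_a+r),\qquad
u_i=\frac{p^{qi}b_*(p)}{\Lambda(p)}u\quad(0\le i<n_b+r).
$$

Let the entries of $\zeta(t)$ be a fixed basis of solutions of $\Lambda(p)\chi(p)\zeta=0$. With $\sigma>0$, define

$$
\varphi=\mathrm{col}\{y_0,\dots,y_{n_a+r-1},u_0,\dots,u_{n_b+r-1},\zeta\},\qquad
W(t)=\int_0^te^{-\sigma\tau}\varphi\varphi^{\mathrm T}d\tau .
$$

Number the entries of $\varphi$ from zero. The first $N+r$ depend on the data. For $r$-element sets $I,J\subset\{0,\dots,N+r-1\}$, let $W^{I,J}$ be $(-1)^{\Sigma I+\Sigma J}$ times the determinant of $W$ with rows $I$ and columns $J$ deleted. Put

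$$
I_0=\{n_a,\dots,n_a+r-1\},\qquad \Delta_r=W^{I_0,I_0},
$$

and let $\varphi^\circ$ be $\varphi$ with the entries $I_0$ deleted.

**Lemma 1.** *(a) A trajectory is $r$-exciting if and only if $\varphi^\circ\in\mathrm{FE}$. In that case $\Delta_r(t)\ge\Delta_r(T)>0$ for $t\ge T$.*

*(b) If $a,b$ are coprime and a trajectory is not $r$-exciting, then $\chi(p)b_*(p)\rho(p^q)u=0$ on $(0,T)$ for a nonzero polynomial $\rho$ of degree less than $N$.*

Thus, for coprime $a,b$, an input that is not an exponential polynomial on $[0,T]$ makes the trajectory $r$-exciting for every $r$.

Next let $a(z)-z^{n_a+r}b(z)=\sum_{i=0}^Nc_iz^i$, with $c_i=0$ for other $i$. Define the Toeplitz matrix and its maximal minors

$$
K=(c_{i-j})_{0\le i<N+r,\ 0\le j<r},\qquad [I]=\det K_I .
$$

**Lemma 2.** *Along every trajectory, for all $t\ge0$,*

$$
W^{I,J}(t)=\Delta_r(t)\,[I]\,[J].\tag{8}
$$

*Every polynomial in $\eta$ of degree at most $r$ is a linear combination of the minors $[I]$ with known constant coefficients. Hence, if $\deg f\le2r$, then $\Delta_rf(\eta)$ is a known linear combination of the $W^{I,J}$. Each $W^{I,J}$ is homogeneous of degree $2N$ in $w$.*

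*Lemmas 1 and 2 are proved in S1 and S2.*

For $1\le k<\infty$, split $\lceil k/2\rceil=r_1+\dots+r_l$ with $l=\lceil k/2r\rceil$ and $1\le r_i\le r$. A monomial of degree at most $k$ is a product of $l$ monomials of degrees at most $2r_i$. Apply Lemma 2 to each factor, multiply, and extend by linearity. For every polynomial $f$ of degree at most $k$, this gives a measurable signal

$$
\mathcal T_k[f](t)=\mathcal D_k(t)f(\eta),\qquad \mathcal D_k=\Delta_{r_1}\cdots\Delta_{r_l}\ge0 .\tag{9}
$$

It is a polynomial in the entries of $W$, homogeneous in $w$ of degree $2\sum_i(m-1+r_i)=2\nu(k,r)$.

### B. The least order

**Theorem 1.** *Let Assumption 1 hold, and let $g$ have degree $k$.*

*(a) If $k=\infty$, no $r$-regression for $g$ has finite order.*

*(b) If $k<\infty$, then $\mathcal M=\mathcal T_k[Q](T)$, $\mathcal Y=\mathcal T_k[P](T)$ is an $r$-regression of order $\nu(k,r)$, and*

$$
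\lceil k/2\rceil\le\nu_r^*(g)\le\nu(k,r).
$$

*(c) If, in addition, no nonzero polynomial of degree less than $k+2\nu(k,r)$ vanishes on $\eta(D_\theta)$, then*

$$
\nu_r^*(g)=\Big\lceil\frac k2\Big\rceil+(m-1)\Big\lceil\frac{k}{2r}\Big\rceil .
$$

*The proof is in S4.*

The condition in (c) holds whenever $\eta(D_\theta)$ has an interior point, as in the example of [6]. It also covers thinner families whose relations all have high degree. The least order then falls from $m\lceil k/2\rceil$ at $r=1$ to $m-1+\lceil k/2\rceil$ at $r\ge k/2$, and further excitation gains nothing. For an arbitrary polynomial parameterization and $r\ge k/2$, part (b) determines the least order to within $m-1$. Part (a) shows that rational dependence on $\eta$ is necessary for finite order.

### C. Adaptive observer design

For $k<\infty$ and $\gamma>0$, consider the identification law

$$
\dot{\hat g}=-\gamma\big(\mathcal T_{2k}[Q^2]\,\hat g-\mathcal T_{2k}[PQ]\big),\qquad \hat g(0)=\hat g_0.\tag{10}
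$$

By (9), its error $\tilde g=\hat g-g$ is

$$
\tilde g(t)=\tilde g(0)\exp\Big(-\gamma Q^2(\eta)\int_0^t\mathcal D_{2k}\,d\tau\Big).\tag{11}
$$

Write (1) as $\dot X=A_eX+B_eu$, $y=C_e^{\mathrm T}X$, where $X=\mathrm{col}\{x,x_\delta\}$.

**Assumption 2.** *The pair $(C_e^{\mathrm T},A_e)$ is observable on $D_\theta$, $\theta$ is a rational function of $\eta(\theta)$, and $u,y$ are bounded.*

We use the parametrization of [1]. Fix a monic Hurwitz polynomial $\Lambda_e$ of degree $n+n_\delta$, and let $L(\theta)$ make it the characteristic polynomial of $A_L=A_e-LC_e^{\mathrm T}$. Let $\omega$ collect the zero-state responses $p^iu/\Lambda_e(p)$ and $p^iy/\Lambda_e(p)$ for $0\le i<n+n_\delta$. Let $\Gamma(\theta)$ collect the corresponding coefficients of $\mathrm{adj}(sI-A_L)[B_e\ \ L]$. The observer is

$$
\mathrm{col}\{\hat x,\hat x_\delta\}=\hat\Gamma\omega,\qquad \hat\delta=h_\delta^{\mathrm T}\hat x_\delta,\tag{12}
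$$

where each nonconstant entry of $\Gamma$ is estimated by (10).

**Theorem 2.** *Let Assumptions 1 and 2 hold. The error of each entry of $\hat\Gamma$ is nonincreasing in absolute value. Suppose that the denominators $Q$ of these entries are nonzero at $\eta(\theta)$, which is true for almost all $\theta$. Then, on every $r$-exciting trajectory, $\hat\Gamma-\Gamma$, $\hat x-x$ and $\hat\delta-\delta$ tend to zero exponentially.*

*The proof is in S5.*

We turn to Q2. Regard $P,Q$ as forms of degree $k$ in $(\eta_0,\eta)$, where $\eta_0$ is a homogenizing variable. Let $S$ be the product of those distinct real irreducible factors of $Q(\hat g_0Q-P)$ that have odd multiplicity and take both signs. Put $k_0=\deg S\le2k$.

**Theorem 3.** *Let Assumption 1 hold, let $k<\infty$, and let $\eta(D_\theta)$ be dense in $\mathbb R^m$. Let $\hat g(w)$ be any smooth functional such that*

$$
|\hat g(w)-g(\theta)|\le|\hat g_0-g(\theta)|\tag{13}
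$$

*for almost all $\theta$ and all trajectories in its domain. Then, for almost all $\theta$, there are $r$-exciting trajectories $w$ with*

$$
\hat g(\varepsilon w)-\hat g_0=O\big(\varepsilon^{2\nu(k_0,r)}\big).
$$

*If $k_0=2k$, the exponent is sharp: for almost all $\theta$, the estimate (10) at time $T$ attains it on every $r$-exciting trajectory.*

*The proof is in S6.*

**Remark 2.** *For $g=\eta_i$ we have $k=1$, $k_0=2$ and $\nu(2,r)=m$. An ordinary gradient estimator moves by an amount of order $\varepsilon^2$. In the setting of Theorem 3, no smooth estimator with elementwise monotone errors can guarantee more than order $\varepsilon^{2m}$, the order of the DREM determinant, whatever $r$ is.*

## IV. Examples

All numbers below are computed exactly. No simulations are reported.

**Example 1.** The system of [6, Sec. IV] is

$$
\dot x=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix}x+\begin{bmatrix}0\\0\\\theta_3\end{bmatrix}u+\begin{bmatrix}\theta_1\theta_2\\0\\0\end{bmatrix}\delta,\qquad y=x_3 .
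$$

Take $D_\theta=\{\theta_1\theta_2\theta_3\ne0\}$. Then (2) holds with $a_*=s$, $b_*=1$, $q=2$, $a=z+\eta_1$ and $b=\eta_2z+\eta_3$, where

$$
\eta_1=\theta_2(\theta_1+\theta_2+\theta_3),\qquad \eta_2=\theta_3,\qquad \eta_3=\theta_2\theta_3(\theta_1+\theta_2).
$$

Here $m=3$, and $\eta(D_\theta)$ is open and dense. Put $R=\eta_1\eta_2-\eta_3=\theta_2\theta_3^2$. The design of [6] uses a $6\times6$ determinant, so Remark 1 gives order at least $6k$ for it. A $3\times3$ determinant would halve that bound. Theorem 1 gives the last three columns.

| $g$ | Reduced fraction | $k$ | Order in [6] | $\nu_1^*$ | $\nu_2^*$ | $\nu_3^*$ |
|---|---|---|---|---|---|---|
| $1/(\theta_2\theta_3)$, an entry of $T_I$ | $\eta_2/R$ | 2 | $\ge12$ | 3 | 3 | 3 |
| $\theta_1$ | $(\eta_2^3\eta_3-R^2)/(\eta_2^2R)$ | 4 | $\ge24$ | 6 | 4 | 4 |
| $\theta_1\theta_2^2\theta_3$, the disturbance gain | $(\eta_2^3\eta_3-R^2)R/\eta_2^5$ | 6 | $\ge36$ | 9 | 7 | 5 |

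For $r=2$ we have $(c_0,\dots,c_4)=(\eta_1,1,0,-\eta_3,-\eta_2)$. Writing $14$ for $\{1,4\}$ and so on, we find $[14]=R$, $[35]=\eta_2\eta_3$ and $[45]=\eta_2^2$. A least-order regression for $\theta_1$ is therefore

$$
W^{45,35}-W^{14,14}=W^{45,14}\,\theta_1 .
$$

A tenfold change of amplitude changes its regressor by $10^8$, against at least $10^{48}$ for the design of [6].

**Example 2.** Consider the controller canonical form of order $n\ge2$, with $\theta=\eta$ ranging over all coprime pairs $(a,b)$ and $m=2n$. Let $\alpha a+\beta b=1$ with $\deg\beta<n$. In free motion $x_1=\beta(p)y$, so the $(1,n)$ entry of $T_I$ is the coefficient of $s^{n-1}$ in $\beta$.

By Cramer's rule, this entry is a polynomial of degree at most $2n-2$ divided by the resultant of $a$ and $b$. It is not identically zero, as $a=s^n-1$, $b=s$ shows. The resultant is irreducible of degree $2n-1$ [11], so $k=2n-1$.

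Heterogeneous mappings thus give order at least $4n^2-2n$. The least order is $2n^2$ for $r=1$ and $3n-1$ for $r\ge n$.

## V. Conclusion

The least order of a singularity-free scalar regressor was found exactly when the transfer function coefficients obey no relation of low degree. For all other polynomial parameterizations satisfying Assumption 1, it was found to within $m-1$ under sufficiently rich excitation. With such excitation the order grows with the sum of $m$ and $k$, whereas heterogeneous mappings give their product.

These results concern exponents in the noise-free, small-signal limit. They do not compare constant factors or noise sensitivity, and the number of minors in (9) may grow quickly with $r$. The exact least order in the presence of low-degree relations remains open.

## Supplementary Material

### S1. Proof of Lemma 1

(a) Let $f=\sum\alpha_iy_i+\sum\beta_iu_i$, where $\alpha_i,\beta_i$ are the coefficients of $\alpha,\beta$ in Definition 3. The left side of (4) equals $\Lambda(p)\chi(p)f$. So (4) holds exactly when $f$ is a constant combination of the entries of $\zeta$ on $[0,T]$.

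The entries of $\zeta$ are linearly independent. Hence a nonzero solution of (4) exists exactly when the entries of $\varphi^\circ$ are linearly dependent on $[0,T]$. Finally, $\Delta_r(t)$ is the determinant of the weighted Gram matrix of $\varphi^\circ$, which is positive semidefinite and nondecreasing in $t$.

(b) Apply $a(p^q)$ to (4) and subtract $\alpha(p^q)$ applied to (3). This gives the claimed equation with $\rho=a\beta+\alpha b$, of degree at most $n_a+n_b+r-1=N-1$. If $\rho=0$, coprimeness implies that $a$ divides $\alpha$. Then $\alpha=0$ and $\beta=0$, a contradiction. ∎

### S2. Proof of Lemma 2

For $0\le j<r$, equation (3) multiplied by $p^{qj}$ shows that $\Lambda(p)\chi(p)$ annihilates $\sum_{i<N+r}c_{i-j}\varphi_i$. This sum is therefore a constant combination of the entries of $\zeta$. Appending suitable constant rows to $K$ gives a matrix $\bar K$ with $\bar K^{\mathrm T}\varphi\equiv0$.

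Since $c_{n_a}=1$ and $c_i=0$ for $n_a<i<n_a+r$, the matrix $K_{I_0}$ is triangular with unit diagonal. Solving for the entries $I_0$ of $\varphi$ gives $\varphi=E\varphi^\circ$, where $E$ is constant, $E_{I_0^c}$ is the identity, and $\bar K^{\mathrm T}E=0$.

The columns of $E$ and of $\bar K$ are bases of orthogonal complements. By the duality of Plücker coordinates [12, Ch. VII],

$$
\det E_{I^c}=\kappa(-1)^{\Sigma I}\det\bar K_I ,
$$

with $\kappa$ independent of $I$. Taking $I=I_0$ gives $\kappa=\pm1$. Now $W=EW^\circ E^{\mathrm T}$, where $W^\circ$ is the weighted Gram matrix of $\varphi^\circ$ and has determinant $\Delta_r$. Deleting rows $I$ and columns $J$ and taking determinants proves (8).

For the spanning claim, treat $c_0,\dots,c_N$ as independent variables. Define the weight of a monomial $c_{i_0}\cdots c_{i_{r-1}}$ as $\sum_ji_j^2$. Given $0\le i_0\le\dots\le i_{r-1}\le N$, take $I=\{i_j+j:0\le j<r\}$. Then

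$$
[I]=\sum_\pi\mathrm{sgn}(\pi)\prod_jc_{i_j+j-\pi(j)} .
$$

The identity permutation gives the chosen monomial. The numbers $i_j+j$ strictly increase, so by the rearrangement inequality every other nonzero term has larger weight. Downward induction on the weight puts all monomials of degree $r$ in the span of the minors. Since $c_{n_a}=1$, these include, up to sign, all monomials in $\eta$ of degree at most $r$.

Lastly, replacing $w$ by $\varepsilon w$ multiplies exactly $N$ rows and $N$ columns of each retained submatrix by $\varepsilon$. ∎

### S3. Test trajectories and three auxiliary lemmas

Fix $\theta^0\in D_\theta$. Choose distinct negative numbers $\lambda_1,\dots,\lambda_N$ that are not roots of $\chi(s)b_*(s)\det(sI-A(\theta^0))$. The numbers $z_j=\lambda_j^q$ are then distinct. For $\mu\in\mathbb R^N$, put

$$
w_{\mu,\eta}(t)=\sum_{j=1}^N\mu_j\big(a_*(\lambda_j)a(z_j),\ b_*(\lambda_j)b(z_j)\big)e^{\lambda_jt}.\tag{14}
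$$

For $\eta=\eta(\theta)$ this is a trajectory, with $x_\delta=0$ and $x=\sum_j\mu_j\,\mathrm{adj}(\lambda_jI-A)B\,e^{\lambda_jt}$.

For almost all $\theta$, the polynomials $a,b$ are coprime and no $\lambda_j$ is an eigenvalue of $A(\theta)$. Then (14) is $r$-exciting whenever all $\mu_j\ne0$, since the polynomial $\rho$ of Lemma 1(b) would have $N$ distinct roots. The same holds for a longer sum with at least $N$ nonzero amplitudes.

For a smooth functional $F$, write the Taylor series of $\mu\mapsto F(w_{\mu,\eta})$ as $\sum_e\mu^eF_e$, where $e=(e_1,\dots,e_N)$. The $j$th summand of (14) is linear in

$$
v_j=(a(z_j),b(z_j)),
$$

and the derivatives of $F$ at zero are multilinear. Hence **$F_e$ is a polynomial in $v_1,\dots,v_N$ that is homogeneous of degree $e_j$ in $v_j$.**

Replacing the leading coefficient of $a$ by $\eta_0$ makes $F_e$ a form of degree $|e|=\sum e_j$ in $(\eta_0,\eta)$. We write $F_e(\eta)$ for $F_e(1,\eta)$. Let $d(F)$ be the least $|e|$ with $F_e(\eta(\theta))\not\equiv0$. By Taylor's theorem,

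$$
F(\varepsilon w_{\mu,\eta(\theta)})=O(\varepsilon^{d(F)}).\tag{15}
$$

If there is no such $e$, we put $d(F)=\infty$, and (15) holds with every exponent.

**Lemma 3.** *Let $d=d(F)<\infty$. Suppose that for almost all $\theta$ there is $\varsigma(\theta)=\pm1$ with $\varsigma(\theta)F(w_{\mu,\eta(\theta)})\ge0$ for all small $\mu$. Then there is an $e$ with $|e|=d$ and all entries even such that $\varsigma(\theta)F_e(\eta(\theta))>0$ for almost all $\theta$.*

*Proof.* Among the exponents with $|e|=d$ and $F_e(\eta(\theta))\not\equiv0$, take the lexicographically largest. Its coefficient is a polynomial in $\theta$, so it is nonzero almost everywhere. For almost all $\theta$, the form

$$
\Phi(\mu)=\lim_{\varepsilon\downarrow0}\varepsilon^{-d}F(w_{\varepsilon\mu,\eta(\theta)})=\sum_{|e'|=d}\mu^{e'}F_{e'}(\eta(\theta))
$$

satisfies $\varsigma\Phi\ge0$ on $\mathbb R^N$. Along $\mu_j=\pm\varrho^{(d+1)^{N-j}}$ with $\varrho\to\infty$, the term with exponent $e$ dominates. This holds for every choice of signs, so all $e_j$ are even and $\varsigma F_e>0$. ∎

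For $\eta,\eta'\in\mathbb R^m$, the *restriction* of a form to the line $(\eta,\eta')$ is the binary form obtained by substituting $(\tau_0,\ \tau_0\eta+\tau_1\eta')$ for its argument.

**Lemma 4.** *Let $H(\eta,\eta')$ be a nonzero polynomial, homogeneous in $\eta'$. Almost every $\lambda\in(-\infty,0)^N$ has the following property. For each $J\subset\{1,\dots,N\}$ with $m-1$ elements and almost every $\eta\in\mathbb R^m$, there are $\eta'\in\mathbb R^m$ with $H(\eta,\eta')\ne0$ and nonzero real linear forms $\ell_j(\tau_0,\tau_1)$ such that the restriction of every $F_e$ is divisible by*

$$
\Pi=\prod_{j\in J}\ell_j^{\,e_j}.
$$

*Proof.* Identify $\eta'$ with a pair of polynomials $(a',b')$, where $\deg a'<n_a$ and $\deg b'\le n_b$. If $a,b$ are coprime, the linear map $(a',b')\mapsto ab'-a'b$ is injective. By dimension it is a bijection onto the polynomials of degree at most $m-1$. Define $\eta'$ by

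$$
ab'-a'b=\prod_{j\in J}(z-z_j).\tag{16}
$$

It is a rational function of $(\eta,\lambda)$.

As $\lambda$ varies, the scalar multiples of the right side of (16) fill a set with nonempty interior. Since $H$ is nonzero and homogeneous in $\eta'$, it follows that $H(\eta,\eta'(\eta,\lambda))$ is a nonzero rational function. So, for almost every $\lambda$, it is nonzero for almost every $\eta$. There are only finitely many sets $J$.

For $j\in J$, coprimeness gives $v_j\ne0$, and (16) shows that $(a'(z_j),b'(z_j))$ is a real multiple of $v_j$. On the line, the pair $v_j$ is therefore a fixed vector times a nonzero real linear form $\ell_j$. Homogeneity in each $v_j$ gives the factor $\Pi$. ∎

**Lemma 5.** *Let $e$ have even entries, and let $J$ index $m-1$ largest ones. If $\sum_{j\notin J}e_j\ge k$, then $|e|\ge2\nu(k,r)$.*

*Proof.* There are $r$ entries outside $J$. By evenness, their sum is at least $2\lceil k/2\rceil$, and the largest of them is at least $2\lceil k/2r\rceil$. Each entry in $J$ is at least as large as that one. ∎

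### S4. Proof of Theorem 1

*Upper bound.* An $r$-exciting trajectory is $r_i$-exciting for $r_i\le r$, so $\mathcal D_k(T)>0$ by Lemma 1. By (5) and (9), the pair in (b) satisfies (6) whenever $Q(\eta(\theta))\ne0$. It is smooth and homogeneous of degree $2\nu(k,r)$, so its order is $\nu(k,r)$.

*Choice of modes.* If $k=\infty$, take any modes as in S3. If $k<\infty$, the minimality of $k$ implies that $P,Q$ have no common factor and that one of them has degree $k$. Their homogenizations of degree $k$ are therefore coprime. Their common complex zeros have codimension at least two in projective space, so a generic line misses them.

Hence the resultant $H(\eta,\eta')$ of the restrictions of $P$ and $Q$ is a nonzero polynomial. It is homogeneous in $\eta'$, because scaling $\eta'$ only rescales $\tau_1$. Choose the modes by Lemma 4 for this $H$.

*Constant sign.* Let $(\mathcal M,\mathcal Y)$ be any $r$-regression, and add one more mode to (14). In a small ball of $\mathbb R^{N+1}$, the vectors with at most one zero entry form a dense connected set. For almost all $\theta$ they give $r$-exciting trajectories. By (6), $\mathcal M$ does not vanish on this set, so it has constant sign there.

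Letting $\mu_{N+1}\to0$ shows that $\mathcal M$ satisfies the sign hypothesis of Lemma 3. Put $d=d(\mathcal M)$. By (15), the order of the regression is at least $d/2$.

*Parts (a) and (b).* Suppose $d<\infty$, and take $e$ from Lemma 3. Comparing Taylor coefficients in (6) and using continuity in $\theta$ gives

$$
\mathcal Y_e(\eta(\theta))=\mathcal M_e(\eta(\theta))\,g(\theta),\qquad \mathcal M_e(\eta(\theta))\not\equiv0.\tag{17}
$$

Both polynomials have degree at most $d$, so $k\le d$. This proves (a). Since $d$ is even, $d\ge2\lceil k/2\rceil$, which proves (b).

*Part (c).* Suppose $d<2\nu(k,r)$. By (5) and (17), the polynomial $Q\mathcal Y_e-P\mathcal M_e$ vanishes on $\eta(D_\theta)$. Its degree is less than $k+2\nu(k,r)$, so it is zero. Thus $Q\mathcal Y_e=P\mathcal M_e$ as forms.

Let $J$ index $m-1$ largest entries of $e$. Take a line from Lemma 4 through a point $\eta$ with $\mathcal M_e(\eta)\ne0$. On this line,

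$$
Q\cdot(\mathcal Y_e/\Pi)=P\cdot(\mathcal M_e/\Pi),
$$

and $\mathcal M_e/\Pi$ is a nonzero binary form of degree $\sum_{j\notin J}e_j$. The restrictions of $P$ and $Q$ are coprime of degree $k$, so $Q$ divides $\mathcal M_e/\Pi$. Therefore $\sum_{j\notin J}e_j\ge k$. Lemma 5 gives $d\ge2\nu(k,r)$, a contradiction. ∎

### S5. Proof of Theorem 2

By Ackermann's formula and observability, $L$ and $\Gamma$ are rational in $\theta$ and have no poles in $D_\theta$. By Assumption 2, each nonconstant entry of $\Gamma$ has finite degree, so (10) is defined. Monotonicity follows from (11).

On an $r$-exciting trajectory, $\mathcal D_{2k}(t)\ge\mathcal D_{2k}(T)>0$ for $t\ge T$. So (11) gives exponential convergence of $\hat\Gamma$ when the denominators are nonzero.

From $\dot X=A_LX+B_eu+Ly$ we obtain $X=\Gamma\omega+e^{A_Lt}X(0)$. The error of (12) is therefore

$$
(\hat\Gamma-\Gamma)\omega-e^{A_Lt}X(0).
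$$

It decays exponentially because $\omega$ is bounded and $A_L$ is Hurwitz. ∎

### S6. Proof of Theorem 3

We use the sign-changing criterion [13, Thm. 4.5.1]: if a real irreducible polynomial $f$ takes both signs, then every polynomial vanishing on its real zeros is divisible by $f$.

It implies that such an $f$ has even multiplicity in any nonzero nonnegative polynomial $f^jh$, where $f\nmid h$. Indeed, $f$ does not divide $h\,\partial_if$ for some $i$. So $f$ has a real zero at which $h\ne0$ and $\nabla f\ne0$, and for odd $j$ the product would change sign there.

If $k_0=0$, the bound is trivial, so let $k_0>0$. Choose the sign of $S$ so that $Q(\hat g_0Q-P)=SS'$ with $S'\ge0$. A nonzero nonnegative form has even degree, so $k_0$ is even. As $S$ is squarefree, its restriction to a generic line has simple roots. Choose the modes by Lemma 4, with $H$ the discriminant of that restriction.

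Put $F=\hat g_0-\hat g$. Squaring (13) gives $2(\hat g_0-g)F\ge F^2\ge0$. For almost all $\theta$, the number $\hat g_0-g(\theta)$ is nonzero and has the sign of $S(\eta(\theta))$.

If $d(F)=\infty$, the bound follows from (15). Otherwise Lemma 3 gives an $e$ with even entries and $|e|=d(F)$ such that $SF_e>0$ at $\eta(\theta)$ for almost all $\theta$. By continuity and density, $SF_e\ge0$ on $\{1\}\times\mathbb R^m$. Its degree is even, so $SF_e\ge0$ on $\mathbb R^{m+1}$. Every irreducible factor of $S$ thus divides $F_e$, and

$$
F_e=SG,\qquad G\ge0 .
$$

Let $J$ index $m-1$ largest entries of $e$. Restrict to a line from Lemma 4 through a point where $F_e\ne0$. On this line $\Pi$ divides $SG$. Each real linear form has even multiplicity in $\Pi$, even multiplicity in $G$, and multiplicity at most one in $S$. Hence $\Pi$ divides $G$, and

$$
\sum_{j\notin J}e_j=|e|-\deg\Pi\ge|e|-\deg G=k_0 .
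$$

Lemma 5 gives $d(F)\ge2\nu(k_0,r)$, and (15) proves the bound.

For sharpness, the estimate (10) at time $T$ is smooth and satisfies (13). By (11),

$$
\hat g(\varepsilon w)-\hat g_0=(g-\hat g_0)\Big[1-\exp\Big(-\gamma Q^2(\eta)\,\varepsilon^{2\nu(2k,r)}\int_0^T\mathcal D_{2k}\,dt\Big)\Big],
$$

where $\mathcal D_{2k}$ is evaluated on $w$. The integral is positive for $r$-exciting $w$, and $(g-\hat g_0)Q(\eta)\ne0$ for almost all $\theta$. ∎
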